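\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\Ver}{\mathrm{Ver}}
\newcommand{\PK}{\mathrm{PK}}
\newcommand{\SK}{\mathrm{SK}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\Sp}{\mathrm{S}}
\newcommand{\link}{\mathsf{link}}
\newcommand{\poss}{\mathsf{poss}}
\newcommand{\Link}{\mathrm{Link}}
\newcommand{\kn}{\mathsf{kn}}
\newcommand{\own}{\mathsf{own}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\IZ}{\ensuremath{\mathcal{I}_0}}
\newcommand{\IDSKS}{\ensuremath{\mathcal{I}_{\mathrm{DSKS}}}}
\newcommand{\IDEO}{\ensuremath{\mathcal{I}_{\mathrm{DEO}}}}
\newcommand{\nf}{\mathord{\downarrow}}
\newcommand{\unif}{\stackrel{?}{=}}

\title{Key Substitution Makes the Analysis of Nonce-Free Certification
Protocols Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Chevalier and Kourjieh proved that protocol reachability is decidable,
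for a bounded number of sessions, when signatures are open to key
substitution (DSKS) or to attacks on destructive exclusive ownership
(DEO). We show that the bound on sessions cannot be lifted even for a
class where ideal signatures make it unnecessary: nonce-free protocols
whose roles only verify signatures and sign tagged tuples of public keys.

If each signed tuple contains at most a fixed number of received keys,
unbounded reachability is NP-complete with ideal signatures. In both
models of Chevalier and Kourjieh it is 2-EXPTIME-complete when this
number is one, and undecidable when it is two. For DSKS the lower bounds
hold even if every verified message is tagged. Assuming strong
unforgeability and collision resistance, both up to sign, we also prove
that the computational security of these protocols is undecidable when
they use ECDSA on curves of prime order.
\end{abstract}

\section{Introduction}

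The Internet X.509 profile~\cite{rfc} describes \emph{certificates} as
\begin{quote}
``data structures that bind public key values to subjects.''
\end{quote}
In this description a key is just a value. A service that checks some
certificates and then issues another one applies a Datalog rule to such
values, and trust management languages owe their tractability to this
view~\cite{LM03}.

Unforgeability does not justify the view. Blake-Wilson and
Menezes~\cite{BM99} observed that several standard schemes have the
\emph{duplicate signature key selection} (DSKS) property: from someone
else's signature, one can compute a new key pair under which that
signature is valid. The attack is also known as key
substitution~\cite{MS04}. Pornin and Stern~\cite{PS05} studied a variant
in which the message changes too, under the name of \emph{destructive
exclusive ownership} (DEO). A substituted key is tied to a signature,
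and the signed message may contain another key. The intruder can
therefore build linked lists out of keys, and an honest verifier can
follow the links. We determine what this costs to protocol analysis.

\paragraph{Automated analysis of security protocols.}
Chevalier and Kourjieh~\cite{CK07} gave equational theories for DSKS and
DEO, and decided reachability modulo these theories for a bounded number
of sessions. General bounded-session results are given
in~\cite{Bau05,CK09}; the second paper also builds deduction systems for
which that problem is undecidable. Jackson \emph{et al.}~\cite{JCCS19}
brought key substitution to the Tamarin prover, which handles unboundedly
many sessions but need not terminate.

Unbounded reachability is undecidable in general, already with perfect
cryptography. The classical reductions have the honest agents either
build ever larger messages~\cite{EG83} or create nonces~\cite{DLMS04}.
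When both are excluded, the problem is decidable~\cite{DLMS04}. Tags are
the usual way to justify a bound on messages. They enforce the
termination of resolution~\cite{BP05}, and they yield typing theorems,
by which it suffices to look for attacks whose messages have the expected
shape~\cite{HLS03,CCDD19}. These results concern theories without key
substitution. To our knowledge, it was not known whether key substitution
can make such a decidable class undecidable.

We prove that it can. We consider \emph{certification protocols}, in
which a role receives keys and signatures, performs verifications, and
signs a tagged tuple of keys. There is no nonce, encryption, state or
negative test. The \emph{width} is the largest number of received keys
that a role puts in the tuple it signs. With an unbounded number of
sessions, the complexity of reachability is as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
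\hline
width & ideal signatures & DSKS or DEO model of~\cite{CK07}\\
\hline
$1$ & NP-complete & 2-EXPTIME-complete\\
fixed, at least $2$ & NP-complete & undecidable\\
\hline
\end{tabular}
\end{center}
The two columns differ by a single equation. The left one follows from a
standard argument, and the right one is our contribution. For DSKS the
lower bounds hold when all verified messages are tagged, and
undecidability holds within a subclass that ideal signatures put in
polynomial time. For DEO they need verifications of untagged messages.
We also show, under two cryptographic assumptions, that undecidability
persists when terms are replaced by actual ECDSA signatures.

The use of pointers in bounded messages comes from~\cite{DLMS04}, where
the pointers are nonces created by honest agents. Here the honest agents
create nothing, and the point is to make the intruder supply pointers
that he cannot misuse. Our protocols are built for the reductions. We
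claim no attack on a deployed protocol.

\paragraph{Outline.}
Section~\ref{sec:example} shows the idea on an example.
Section~\ref{sec:setting} defines the intruders and the protocols, and
Section~\ref{sec:ideal} treats ideal signatures. In
Section~\ref{sec:links} we encode words by keys. We prove undecidability
in Section~\ref{sec:undec}, settle width one in Section~\ref{sec:one},
and turn to ECDSA in Section~\ref{sec:ecdsa}.
Section~\ref{sec:conclusion} concludes.

\section{An example of attack}\label{sec:example}

\paragraph{Presentation of the protocol.}
An authority $a$, with public key $A$, signs a voucher $\link(x,u)$ for
any key $x$ and any label $u$ from a fixed list. Later it accepts a key
$x'$ as a successor of $x$:
\[
\begin{array}{rl}
C\to a: & x,\ u\\
a\to C: & s,\ \text{a signature on }\link(x,u)\\
C\to a: & x,\ u,\ x',\ s,\ s'
\end{array}
\]
The authority checks that $s$ is a signature on $\link(x,u)$ under $A$
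and under $x'$. It also checks that $s'$ is a signature on $\poss(x)$
under $x'$, as a proof of possession. With ideal signatures the first two
checks merely say that $x'=A$.

An intruder who can substitute keys starts from a key $k_0$ and asks for
a voucher. He derives from it a key pair with public part $k_1$, and
signs $\poss(k_0)$ with the private part. Thus $k_1$ is accepted as a
successor of $k_0$. He then asks for a voucher for $k_1$, derives $k_2$,
and so on.

He can extend this chain at will, but he cannot rewire it. The key $k_2$
verifies only one voucher, so it determines $k_1$ and the label. The key
$A$ verifies all vouchers, and the proof of possession keeps him from
using it. Each $k_i$ therefore stands for a stack of $i$ labels, although
the authority only ever sees flat tuples of keys.

\section{Formal setting}\label{sec:setting}

\subsection{Basic notions}

Terms are built from variables, agent names, the symbols of~\cite{CK07},
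and finitely many free symbols called \emph{formats}, which represent
tagged tuples. The keys of an agent $b$ are $\PK(b)$ and $\SK(b)$. The
term $\Sig(m,k)$ is a signature with appendix, and $\Ver(m,s,k)$ is a
verification. We write $\Pp,\Sp$ for the binary symbols that give the
public and private part of a substituted key. In~\cite{CK07} they are
called $\mathrm{P'K},\mathrm{S'K}$ for DSKS and
$\mathrm{P''K},\mathrm{S''K}$ for DEO. There are constants $0,1$ and, for
DEO, a binary symbol $\mathrm f$. All symbols except $\PK$, $\SK$ and the
names are \emph{public}.

\subsection{Intruder deduction systems}

Put $\mu(x,y)=x$ for DSKS and
$\mu(x,y)=\mathrm f(\PK(y),\Sig(x,\SK(y)))$ for DEO. The two theories are
generated by the following convergent rewrite
system~\cite[Lemmas~1 and~2]{CK07}:
\begin{align}
\Ver(x,\Sig(x,\SK(y)),\PK(y))&\to 1 \tag{R1}\\
\Ver(x,\Sig(x,\Sp(y_1,y_2)),\Pp(y_1,y_2))&\to 1 \tag{R2}\\
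\Ver(\mu(x,y),\Sig(x,\SK(y)),\Pp(\PK(y),\Sig(x,\SK(y))))&\to 1 \tag{R3}\\
\Sig(\mu(x,y),\Sp(\PK(y),\Sig(x,\SK(y))))&\to \Sig(x,\SK(y)) \tag{R4}
\end{align}
Rule (R4) is the key substitution equation, and (R3) comes from it by
completion. We write $t\nf$ for the normal form of $t$. A normal term is
\emph{deducible} from a set $E$ if it is obtained from $E$ by applying
public symbols and normalising. This defines the intruder systems \IDSKS{}
and \IDEO. Keeping only (R1) and (R2) gives the \emph{ideal} system \IZ.
In all three, the intruder has as many key pairs $\Pp(u,v),\Sp(u,v)$ of
his own as he wants.

In the next two lemmas, $E$ is a set of ground normal terms of the form
$\PK(b)$ or $\Sig(m,\SK(b))$, where $b$ ranges over names.

\begin{lemma}\label{lem:ded}
A normal term is deducible from $E$ if and only if it is in $E$ or has
the form $g(t_1,\ldots,t_n)$ with $g$ public and all $t_i$ deducible. In
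particular, a deducible term $\Sig(m,\SK(t))$ is in $E$.
\end{lemma}
\begin{proof}
Let $D$ be the set of normal terms built from $E$ with public symbols and
no rewriting. It suffices to show that $g(t_1,\ldots,t_n)\nf\in D$ when
$g$ is public and all $t_i\in D$. A rule can apply only at the root.
Rules (R1)--(R3) give $1\in D$. Rule (R4) gives an argument of a term of
$D$ with root $\Sp$. That term is not in $E$, so its arguments are in
$D$. For the last claim, note that $D$ has no term with root $\SK$.
\qed
\end{proof}

\begin{lemma}\label{lem:ver}
Let $m,s,k$ be ground normal terms with $s$ deducible from $E$. Then
$\Ver(m,s,k)\nf=1$ if and only if one of the following holds:
\begin{description}
\item[(V1)] $s=\Sig(m,\SK(b))\in E$ and $k=\PK(b)$;
\item[(V2)] $s=\Sig(m,\Sp(u,v))$ and $k=\Pp(u,v)$;
\item[(V3)] the system is not \IZ, $s=\Sig(m_0,\SK(b))\in E$,
$k=\Pp(\PK(b),s)$ and $m=\mu(m_0,b)$.
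\end{description}
\end{lemma}
\begin{proof}
These are the cases in which (R1), (R2) or (R3) applies at the root.
Membership in $E$ follows from Lemma~\ref{lem:ded}.
\qed
\end{proof}

\subsection{Certification protocols}

We use three disjoint kinds of variables: \emph{key}, \emph{signature}
and \emph{document} variables. They restrict the text of the protocol
only. The intruder may send any deducible term for any variable. A
\emph{key expression} is a key variable or a term $\PK(b)$ with $b$ a
name. A \emph{statement} is a format applied to key expressions.

\begin{definition}{(Certification protocols)}
A \emph{test} is an equation $\Ver(m,s,k)=1$, where $m$ is a statement or
a document variable, $s$ is a signature variable and $k$ is a key
expression. A \emph{role} $T\Rightarrow\Sig(m,\SK(b))$ consists of a
finite set $T$ of tests and an \emph{output}, in which $m$ is a statement
and $b$ a name. A \emph{certification protocol} $\Pi$ is a finite set of
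roles. It is \emph{tagged} if it has no document variable. It has
\emph{width} $w$ if no output has more than $w$ distinct variables.
\end{definition}

\begin{definition}{(Executions)}
Let $E_0$ be the set of all $\PK(b)$ with $b$ a name of $\Pi$. An
\emph{execution} is a finite sequence of \emph{sessions}
$(\rho_i,\sigma_i)$, $i=1,2,\ldots$, such that $\rho_i$ is a role
$T\Rightarrow C$ of $\Pi$, the substitution $\sigma_i$ maps the variables
of $\rho_i$ to terms deducible from $E_{i-1}$, and the equations
$T\sigma_i$ hold modulo the theory. The session \emph{issues} the
certificate $C\sigma_i$, and $E_i=E_{i-1}\cup\{C\sigma_i\}$.
\end{definition}

All named agents are thus honest, and the intruder takes part with his
own keys. We write $\K$ for the set of terms deducible in some execution.
Since executions can be concatenated, any finitely many terms of $\K$ are
deducible in a common execution. We study the following problem.

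\medskip\noindent
\underline{\textbf{Unbounded $\mathcal I$-Reachability Problem}}\\[2pt]
\begin{tabular}{@{\quad}lp{0.8\linewidth}}
\textbf{Input:} & A certification protocol $\Pi$ and a \emph{goal}
$\Sig(m,\SK(b))$ over the symbols of $\Pi$, with $m$ a ground statement.\\
\textbf{Output:} & \textsc{Sat} iff some execution issues the goal.
\end{tabular}
\medskip

Such an execution is an \emph{attack}. By Lemma~\ref{lem:ded}, an attack
exists exactly when the goal is in $\K$.

\section{Decidability for ideal signatures}\label{sec:ideal}

The usual argument applies: without negative tests, the intruder needs
only one key of his own (compare~\cite{DLMS04}).

\begin{proposition}\label{prop:ideal}
For every fixed width, unbounded \IZ-reachability is NP-complete. It is
in polynomial time for tagged protocols with a fixed bound on the number
of key variables per role.
\end{proposition}
\begin{proof}
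Let $N=E_0\cup\{\Pp(0,0)\}$. Put $\hat t=t$ if $t\in E_0$, and
$\hat t=\Pp(0,0)$ otherwise. Put $\tilde m=c(\hat t_1,\ldots,\hat t_n)$
if $m=c(t_1,\ldots,t_n)$ for a format $c$, and $\tilde m=0$ otherwise.
Given an attack, replace each value $t$ of a key variable by $\hat t$,
and each value $m$ of a document variable by $\tilde m$. By
Lemma~\ref{lem:ver}, the value of a signature variable is either an
issued $\Sig(m,\SK(b))$ or some $\Sig(m,\Sp(u,v))$. Replace it by
$\Sig(\tilde m,\SK(b))$ or $\Sig(\tilde m,\Sp(0,0))$ respectively.

Cases (V1) and (V2) are preserved, and each issued $\Sig(m,\SK(b))$
becomes $\Sig(\tilde m,\SK(b))$. By induction the new values are
deducible when they are needed. The goal is unchanged, so we again have
an attack. Delete the sessions that repeat a certificate. At width $w$
there remain at most $|\Pi|\,|N|^w$ sessions, each of polynomial size.
They can be guessed, and checked with Lemma~\ref{lem:ded}.

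If $\Pi$ is tagged and has at most $v$ key variables per role, there are
at most $|\Pi|\,|N|^v$ choices of a role and of values in $N$ for its key
variables. The value of a signature variable is then determined by any
test in which it occurs. A least fixpoint computation over these choices
takes polynomial time.

For hardness we reduce from 3-colourability. Six roles without tests
issue $\Sig(\mathsf{edge}(\PK(b_i),\PK(b_j)),\SK(a))$ for $i\ne j$ in
$\{1,2,3\}$. A last role issues a goal of another format. It has a key
variable for each vertex, and a test
$\Ver(\mathsf{edge}(x,y),s_{xy},\PK(a))=1$ for each edge $xy$. By (V1) it
can be run exactly when the graph is 3-colourable. The width is $0$.
\qed
\end{proof}

\paragraph{Remark.}
For \IDEO, case (V3) never applies to an instance of a statement, since
$\mu$ has root $\mathrm f$. The same proof therefore covers \emph{tagged}
protocols against \IDEO. This is why we allow document variables.

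\section{Symbolic encoding of words by keys}\label{sec:links}

Fix distinct names $a,z$ and a finite set $\Gamma$ of further names,
called \emph{letters}. Write $A=\PK(a)$, $Z=\PK(z)$,
$\bar\gamma=\PK(\gamma)$ and $[m]=\Sig(m,\SK(a))$. In a list of tests,
$[m]$ abbreviates $\Ver(m,s,A)=1$ with a fresh variable $s$. The
\emph{voucher roles} are
\begin{equation}\label{r:voucher}
\Rightarrow[\link(x,\bar\gamma)]\qquad(\gamma\in\Gamma).
\end{equation}
For key expressions $x,u,x'$, let $\Link(x,u,x')$ denote the three tests
\[
\Ver(\link(x,u),s,A)=1,\quad \Ver(d,s,x')=1,\quad
\Ver(\poss(x),s',x')=1,
\]
with $s,s'$ fresh. For DSKS, $d$ is the statement $\link(x,u)$. For DEO,
it is a fresh document variable. For a normal term $k$, put
\[
k*\gamma=\Pp(A,[\link(k,\bar\gamma)]).
\]
This term is normal and determines $k$ and $\gamma$. We extend the
notation to words by $k*\varepsilon=k$ and $k*w\gamma=(k*w)*\gamma$.

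\begin{lemma}\label{lem:link}
Let the intruder be \IDSKS{} or \IDEO. Suppose that the roles of $\Pi$
whose output has format $\link$ are exactly the voucher roles.
\begin{enumerate}
\item If $\Link(k,l,k')$ succeeds in a session, then $l=\bar\gamma$ for a
letter $\gamma$. Moreover, either $k'=k*\gamma$, or $k'=A$ and
$[\poss(k)]$ has been issued.
\item If $k\in\K$, then $k*\gamma\in\K$, and
$\Link(k,\bar\gamma,k*\gamma)$ succeeds for some values in $\K$ of its
remaining variables.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The first test must be in case (V1). So $s$ has the value
$[\link(k,l)]$, which was issued, and $l=\bar\gamma$ for some $\gamma$.
The second test is then in case (V3), with $k'=k*\gamma$, or in case
(V1), with $k'=A$. If $k'=A$, the third test is in case (V1) too.

2. A voucher role gives $s=[\link(k,\bar\gamma)]$. From it the intruder
deduces $k*\gamma=\Pp(A,s)$, $d=\mu(\link(k,\bar\gamma),a)$ and
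$s'=\Sig(\poss(k),\Sp(A,s))$. The three tests succeed by (R1), (R3) and
(R2).
\qed
\end{proof}

\paragraph{Remark.}
Formats are only a convenience for our lower bounds. We use that they are
public and injective, have disjoint ranges, and preserve normal forms.
All this remains true if $c(t_1,\ldots,t_n)$ abbreviates
$\Pp(c,\Pp(t_1,\ldots\Pp(t_n,0)\ldots))$, for a constant $c$ known to the
intruder. No function symbol has to be added to those of~\cite{CK07}.

\section{Undecidability of reachability}\label{sec:undec}

We can now state our main result.

\begin{theorem}\label{th:main}
Unbounded \IDSKS-reachability and unbounded \IDEO-reachability are
$\Sigma^0_1$-complete, hence undecidable, for certification protocols of
width two. This holds under all the following restrictions together:
\begin{enumerate}
\item only one agent signs, formats have arity at most two, and each role
has at most three key variables and four tests;
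\item against \IZ{} there is no attack, and every role can be executed;
\item in the case of \IDSKS, the protocol is tagged.
\end{enumerate}
\end{theorem}

Executions can be enumerated, so both problems are in $\Sigma^0_1$. We
prove hardness in three steps.

\subsection{First step: construction of the protocol}

A \emph{two-stack machine} $M$ has a finite set $Q$ of states, two
distinct states $q_0,q_f$, and finitely many instructions
$(q,\mathrm{push}_i\,\gamma,q')$ and $(q,\mathrm{pop}_i\,\gamma,q')$,
where $i\in\{1,2\}$ and $\gamma\in\Gamma$. They act on configurations
$(q,w_1,w_2)$ by appending $\gamma$ to $w_i$, or removing a final
$\gamma$ from $w_i$, and moving to $q'$. A configuration is
\emph{reachable} if some run leads to it from
$(q_0,\varepsilon,\varepsilon)$. The machine \emph{accepts} if
$(q_f,\varepsilon,\varepsilon)$ is reachable. Two stacks with bottom
markers simulate a Turing tape, so acceptance is $\Sigma^0_1$-complete.

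Take each state as a binary format. The protocol $\Pi_M$ consists of the
voucher roles and of
\begin{align}
&\Rightarrow[q_0(Z,Z)] \label{r:init}\\
[q(x,y)],\ \Link(x,\bar\gamma,x')&\Rightarrow[q'(x',y)]
&&\text{for each }(q,\mathrm{push}_1\,\gamma,q') \label{r:push}\\
[q(x',y)],\ \Link(x,\bar\gamma,x')&\Rightarrow[q'(x,y)]
&&\text{for each }(q,\mathrm{pop}_1\,\gamma,q') \label{r:pop}\\
\Rightarrow[\poss(A)],\qquad&\Rightarrow[q(A,A)]
&&\text{for each }q\in Q. \label{r:idle}
\end{align}
Instructions on the second stack give roles like (\ref{r:push}) and
(\ref{r:pop}), with the two arguments of $q$ and of $q'$ exchanged. The
goal is $[q_f(Z,Z)]$.

Restrictions 1 and 3 hold by inspection. Against \IZ, case (V3) is
absent, so $\Link(x,u,x')$ forces $x'=A$. Its third test then forces
$x=A$, because $[\poss(A)]$ is the only certificate of format $\poss$.
Every certificate issued by a push or pop role thus has $A$ as an
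argument, and the goal is never issued. On the other hand, the
certificates of (\ref{r:voucher}) and (\ref{r:idle}) allow every role to
be run with all its key variables set to $A$. This gives restriction 2.

\subsection{Second step: completeness}

\begin{lemma}\label{lem:complete}
Against \IDSKS{} or \IDEO, if $(q,w_1,w_2)$ is reachable then
$[q(Z*w_1,Z*w_2)]\in\K$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:link}(2), every $Z*w$ is in $\K$, and the intruder can
pass $\Link(Z*w,\bar\gamma,Z*w\gamma)$. He starts with role
(\ref{r:init}) and runs, for each step of $M$, the role of the
instruction used.
\qed
\end{proof}

\subsection{Third step: correctness}

We state the converse without reference to terms, in order to use it
again for ECDSA. Consider an execution of $\Pi_M$ with any signature
scheme, any injective encoding of statements, and any tests in the place
of $\Link$. Write $k\xrightarrow{\gamma}k'$ if $\Link(k,\bar\gamma,k')$
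succeeds in one of its sessions. Say that $k$ \emph{codes} the word
$\gamma_1\cdots\gamma_n$ if
$Z\xrightarrow{\gamma_1}\cdots\xrightarrow{\gamma_n}k$. In particular $Z$
codes $\varepsilon$.

\begin{lemma}{(Correctness.)}\label{lem:correct}
Assume that $A\ne Z$ and that the execution satisfies:
\begin{description}
\item[(C1)] a test $[q(k_1,k_2)]$ succeeds only if $a$ has already signed
$q(k_1,k_2)$;
\item[(C2)] if $k\xrightarrow{\gamma}k'$, then $k'\neq Z$, and $k'=A$
implies $k=A$;
\item[(C3)] if $k\xrightarrow{\gamma}k'$, $l\xrightarrow{\delta}k'$ and
$k'\ne A$, then $k=l$ and $\gamma=\delta$.
\end{description}
Suppose that session $i$ signs $q(k_1,k_2)$. Then either neither $k_1$
nor $k_2$ codes a word, or they code words $w_1,w_2$ such that
$(q,w_1,w_2)$ is reachable in at most $i$ steps. In particular, if
$q_f(Z,Z)$ is signed then $M$ accepts.
\end{lemma}
\begin{proof}
By (C2), $Z$ codes only $\varepsilon$, and $A$ codes no word. We claim:
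\begin{quote}
$(\dagger)$ If $k\xrightarrow{\gamma}k'$, the words coded by $k'$ are
exactly the words $w\gamma$ such that $k$ codes $w$.
\end{quote}
These words are coded by $k'$ by definition. Conversely, suppose that
$k'$ codes a word. Then $k'\neq A$. Also $k'\ne Z$ by (C2), so the path
from $Z$ has a last edge. By (C3) that edge is
$k\xrightarrow{\gamma}k'$.

We now use induction on $i$. Role (\ref{r:init}) satisfies the second
alternative, and the roles (\ref{r:idle}) the first. In a push or pop
session, (C1) lets us apply the induction hypothesis to the tested
statement. If neither of its keys codes a word, then by $(\dagger)$ the
same is true of the signed statement. Otherwise its keys code the stacks
of a configuration reachable in fewer than $i$ steps. For a push,
$(\dagger)$ shows that the new key codes the extended stack. For a pop,
it shows that the stack ends with $\gamma$ and that the new key codes the
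rest. In both cases we obtain one more step of $M$.
\qed
\end{proof}

\paragraph{Proof of Theorem~\ref{th:main}.}
Against \IDSKS{} and \IDEO, condition (C1) follows from
Lemma~\ref{lem:ver}. By Lemma~\ref{lem:link}(1), each edge
$k\xrightarrow{\gamma}k'$ has $k'=k*\gamma$ or $k=k'=A$. Since $k*\gamma$
has root $\Pp$ and determines $k$ and $\gamma$, conditions (C2) and (C3)
hold. By Lemmas~\ref{lem:complete} and~\ref{lem:correct}, $\Pi_M$ has an
attack if and only if $M$ accepts.
\qed

\begin{corollary}\label{cor:bounds}
Consider \IDSKS{} or \IDEO, and the protocols of Theorem~\ref{th:main}.
\begin{enumerate}
\item No computable function of the input bounds the number of sessions
needed for an attack, or the depth of the messages needed.
\item There is a single protocol for which $\K$ is not recursive.
\end{enumerate}
\end{corollary}
\begin{proof}
1. By Lemma~\ref{lem:correct}, a bound on sessions would bound the length
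of a shortest accepting run of $M$. A bound on depth would leave finitely
many possible sessions, and no session needs to be repeated. Either bound
would decide acceptance.

2. Choose $M$ such that the set of words $w$ with $(q_f,w,\varepsilon)$
reachable is not recursive. By Lemma~\ref{lem:link}(1), and since $A$
codes no word, a term that codes $w$ is equal to $Z*w$.
Lemmas~\ref{lem:complete} and~\ref{lem:correct} then show that
$[q_f(Z*w,Z)]\in\K$ exactly when $w$ is in this set.
\qed
\end{proof}

\section{Complexity of reachability at width one}\label{sec:one}

The width in Theorem~\ref{th:main} is optimal.

\begin{theorem}\label{th:one}
For certification protocols of width one, unbounded \IDSKS-reachability
and unbounded \IDEO-reachability are 2-EXPTIME-complete. For \IDSKS,
hardness holds for tagged protocols.
\end{theorem}

\subsection{Upper bound}

Consider clauses with unary predicates over a free term algebra. A clause
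is \emph{flat} if each of its atoms has the form $R(y)$ with $y$ a
variable, or $R(g(y_1,\ldots,y_n))$ where $\{y_1,\ldots,y_n\}$ is the set
of all variables of the clause. Seidl and Verma~\cite{SV08} proved that
satisfiability is decidable in exponential time for sets of Horn clauses
each of which is flat or has at most one variable. The class is due to
Comon-Lundh and Cortier~\cite{CC03}. We translate $\Pi$ into such a set,
of exponential size.

For the intruder we take the facts $\kn(t)$ for $t\in E_0$, and the flat
clauses
\begin{align*}
\kn(g(y_1,\ldots,y_n))&\leftarrow\kn(y_1),\ldots,\kn(y_n)
&&(g\text{ public}),\\
\own(\Pp(y_1,y_2))&\leftarrow\kn(y_1),\kn(y_2).
\end{align*}
Write the output of a role $\pi$ as $C_\pi(y)=\Sig(m_\pi(y),\SK(b_\pi))$,
where $y$ is its only variable, or a dummy variable if it is ground.

Let $T\Rightarrow C$ be a role. A \emph{guess} makes one of two choices
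for each of its signature variables $s$, and produces equations.
\begin{itemize}
\item It may declare $s$ \emph{self-made}. Select one test
$\Ver(m_s,s,k_s)=1$. Each test $\Ver(m,s,k)=1$ gives the equations
$m\unif m_s$ and $k\unif k_s$.
\item It may \emph{attribute} $s$ to a role $\pi$. Take a fresh key
variable $y_s$ and put $C_s=C_\pi(y_s)$. For each test $\Ver(m,s,k)=1$,
the guess picks one of the two lines
\begin{align*}
m&\unif m_\pi(y_s), & k&\unif\PK(b_\pi);\\
m&\unif\mu(m_\pi(y_s),b_\pi), & k&\unif\Pp(\PK(b_\pi),C_s).
\end{align*}
\end{itemize}
If the equations have a most general unifier $\theta$ in the empty
theory, we add a \emph{role clause} with head $\kn(C\theta)$. Its body
consists of $\kn(x\theta)$ for each key variable $x$, including the
$y_s$, of $\kn(C_s\theta)$ for each attributed $s$, and of
$\own(k_s\theta)$ for each self-made $s$.

\begin{lemma}\label{lem:shape}
Each atom of a role clause has at most one variable. For a document
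variable $d$, the term $d\theta$ is either a document variable or
$m\theta$, where $m$ is a non-variable side of an equation between
messages.
\end{lemma}
\begin{proof}
Let the \emph{key patterns} form the least set that contains the key
expressions, and contains $\Pp(\PK(b_\pi),C_\pi(t))$ for each role $\pi$
and key pattern $t$. A key pattern has at most one variable. Substituting
a key pattern for this variable gives a key pattern.

Document variables occur only as whole sides of equations between
messages. We eliminate them first, which proves the second claim. Each
side of a remaining equation between messages has the form
$c(t_1,\ldots,t_n)$ or
$\mathrm f(\PK(b),\Sig(c(t_1,\ldots,t_n),\SK(b)))$, with $c$ a format and
the $t_i$ key patterns. Such an equation clashes or decomposes into
equations between key patterns. So does an equation between two
non-variable key patterns. The unification algorithm therefore binds key
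variables only to key patterns. Each of $C$, $C_s$ and $k_s$ has at most
one variable, which is a key variable. The first claim follows.
\qed
\end{proof}

\begin{lemma}\label{lem:clauses}
A ground normal term $t$ is in $\K$ if and only if $\kn(t)$ is derivable
from the clauses.
\end{lemma}
\begin{proof}
Given an execution, we show by induction on $i$ that $\kn(t)$ is
derivable for all $t$ deducible from $E_i$. By Lemma~\ref{lem:ded} and
the intruder's clauses, it suffices to treat the certificate issued by
the $i$th session $(\rho,\sigma)$. Let $s$ be a signature variable of
$\rho$. Lemma~\ref{lem:ver} leaves two cases.
\begin{itemize}
\item All tests on $s$ are in case (V2). Declare $s$ self-made. The term
$k_s\sigma=\Pp(u,v)$ is deducible, so $u,v$ are deducible by
Lemma~\ref{lem:ded}, and $\own(k_s\sigma)$ is derivable.
\item We have $s\sigma\in E_{i-1}$, and each test on $s$ is in case (V1)
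or (V3). Then $s\sigma=C_\pi(t')$ for a role $\pi$ and a term $t'$
received earlier, or $t'=0$ if $C_\pi$ is ground. Attribute $s$ to $\pi$,
put $y_s\sigma=t'$, and pick the first line for (V1) and the second for
(V3).
\end{itemize}
Now $\sigma$ solves the equations of this guess syntactically, so it is
an instance of $\theta$. The body of the corresponding instance of the
role clause is derivable. Its head is the atom we want.

Conversely, read $\kn(t)$ as $t\nf\in\K$, and $\own(t)$ as
$t\nf=\Pp(u,v)$ for some $u,v\in\K$. It suffices to check that every
clause is true in this interpretation. This is clear for the intruder's
clauses. Let a ground substitution $\tau$ satisfy the body of a role
clause, and let it send document variables, which do not occur in the
clause, to $0$. Give each key or document variable $x$ the value
$(x\theta\tau)\nf$. Give an attributed $s$ the value
$(C_s\theta\tau)\nf$. Give a self-made $s$ the value
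$\Sig(m_s\theta\tau,\Sp(u,v))\nf$, where $(k_s\theta\tau)\nf=\Pp(u,v)$.

The body says that the values of the key variables and of the attributed
signatures are in $\K$. By Lemma~\ref{lem:shape}, the values of the
document variables are built from these and from $E_0$ with public
symbols. They are thus in $\K$, and so are the self-made signatures. By
the equations of the guess, each test holds by (R1), (R2) or (R3). Hence
the role can issue $(C\theta\tau)\nf$.
\qed
\end{proof}

In each role clause, and for each variable $y$ absent from its head, let
$B_y$ be the set of atoms containing $y$. Replace $B_y$ by $R(0)$ for a
new predicate $R$, and add the clause $R(0)\leftarrow B_y$. By
Lemma~\ref{lem:shape}, this preserves the derivable $\kn$-atoms and
leaves clauses with at most one variable. There are exponentially many
guesses, and a most general unifier has at most exponential size. Add the
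negation of $\kn(t)$ for the goal $t$. By Lemma~\ref{lem:clauses}, the
resulting set is unsatisfiable exactly when there is an attack. The
theorem of Seidl and Verma gives the upper bound.

\subsection{Lower bound}

Ladner, Lipton and Stockmeyer~\cite{LLS84} proved that, for
$\ell(n)\ge\log n$, alternating pushdown automata with an auxiliary tape
of $\ell(n)$ cells accept exactly the languages in
$\bigcup_c\mathrm{DTIME}(2^{2^{c\ell(n)}})$. By padding, some such
automaton with $\ell(n)=n$ accepts a 2-EXPTIME-complete language. We may
assume that it never empties its stack.

Given an input of length $n$, absorb the input and the head positions in
the control state. This gives polynomially many states. Write a
configuration as $(q,w)$, where $w\in\Gamma^*$ lists the stack, bottom
first, and then the $n$ cells. A move changes only the last $n+1$
letters. The configurations from which the automaton accepts are thus the
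least set closed under polynomially many rules
\[
(q_1,x\beta_1),\ldots,(q_r,x\beta_r)\ \vdash\ (q,x\alpha).
\]
Here $x$ ranges over $\Gamma^*$. The words $\alpha,\beta_j$ have length
$O(n)$. They consist of letters, and of variables ranging over $\Gamma$
that stand for the cells not being scanned. A final state gives a rule
with $r=0$, an existential move gives $r=1$, and a universal state has
all its successors as premises.

The protocol contains the voucher roles and one role for each rule. The
states are now unary formats. The variables of the rule become key
variables, and a letter $\gamma$ is read as $\bar\gamma$. For each word
$\omega=u_1\cdots u_l$ among $\alpha,\beta_1,\ldots,\beta_r$, the role has
the tests
\[
\Link(x,u_1,x_1),\ \Link(x_1,u_2,x_2),\ \ldots,\ \Link(x_{l-1},u_l,x_l)
\]
with fresh variables $x_i$, and we write $x_\omega$ for $x_l$. It also
tests $[q_j(x_{\beta_j})]$ for each $j$, and it outputs $[q(x_\alpha)]$.
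Let $(q_0,w_0)$ be the initial configuration. A last role has such a
chain for $w_0$, starting from $Z$. It tests $[q_0(x_{w_0})]$ and outputs
a goal of a new format. This protocol has width one and polynomial size,
and it is tagged in the case of DSKS.

If the automaton accepts from $(q,w)$, then $[q(Z*w)]\in\K$, by
Lemma~\ref{lem:link}(2) and induction on the derivation. An accepted
input therefore gives an attack.

For the converse, define $W(k*\gamma)=W(k)\gamma$, and
$W(k)=\varepsilon$ for all other normal terms. No certificate of format
$\poss$ is ever issued. So by Lemma~\ref{lem:link}(1), in every session
the letter variables have values of the form $\bar\gamma$, and
$x_\omega=x*\omega$ for the resulting words $\omega$. Applying $W$ turns
the session into an instance of its rule. By induction, whenever
$[q(k)]$ is issued, the automaton accepts from $(q,W(k))$. The last role
needs $[q_0(Z*w_0)]$, and $W(Z*w_0)=w_0$. This completes the proof of
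Theorem~\ref{th:one}.

\section{Computational model for ECDSA}\label{sec:ecdsa}

A term $Z*w$ grows with $w$, whereas a real key has a fixed length. One
might therefore suspect that Theorem~\ref{th:main} is an artefact of the
term algebra. We show that the reduction also works for ECDSA, without
letting the intruder choose the curve or the base point.

\subsection{The scheme and the assumptions}

For each security parameter $\lambda$, fix an elliptic curve over a prime
field $\mathbb F_p$ whose group has prime order $n\ge2^\lambda$, a
generator $G$, and a hash function $h$ into $\mathbb Z_n$. For a point
$R\ne O$, let $\xi(R)$ be its abscissa, taken in $[0,p)$ and reduced
modulo $n$. A public key is $X=eG$, with $e$ uniform in $\mathbb Z_n^*$.
To sign $m$, draw $\kappa$ uniformly in $\mathbb Z_n^*$ and return
$r=\xi(\kappa G)$ and $t=\kappa^{-1}(h(m)+re)$, drawing again if either
is zero. A pair $(r,t)\in(\mathbb Z_n^*)^2$ is valid for $m$ under a
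point $X\ne O$ if
\[
\xi\bigl(t^{-1}(h(m)G+rX)\bigr)=r.
\]
We assume that no probabilistic polynomial-time algorithm does either of
the following with non-negligible probability:
\begin{description}
\item[(E1)] given a public key and its signing oracle, output a valid
signature $(r,t)$ on a message for which the oracle returned neither
$(r,t)$ nor $(r,-t)$;
\item[(E2)] find $m\ne m'$ with $h(m)=h(m')$, or any $m,m'$ with
$h(m)=-h(m')$.
\end{description}
These are strong unforgeability and collision resistance up to sign.
See~\cite{Bro05,GS22} for analyses of ECDSA in generic groups.

Keys have unique encodings and statements are encoded injectively. The
intruder receives the independently generated public keys of the named
agents and runs sessions of his choice. He \emph{wins} if the statement
of the goal is signed. A protocol is \emph{secure} if every probabilistic
polynomial-time intruder wins with negligible probability.

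\subsection{Undecidability of security}

\begin{theorem}\label{th:ecdsa}
Under (E1) and (E2), it is undecidable whether a tagged certification
protocol of width two is secure when it uses ECDSA as above. This holds
under restrictions 1 and 2 of Theorem~\ref{th:main}.
\end{theorem}

We use the public key recovery operation of ECDSA~\cite{SEC1}. It gives
no private key, so we need a different way to exclude the key $A$. Let
$\Pi'_M$ be $\Pi_M$ with $\Link(x,u,x')$ replaced by the two tests
\[
\Ver(\link(x,u),s,A)=1,\qquad \Ver(\link(A,u),s,x')=1 .
\]
Against \IZ{} these tests force $x=x'=A$, and can be passed in that case.
So $\Pi'_M$ satisfies the restrictions as before. The theorem follows
from the next lemma.

\begin{lemma}
Assume (E1) and (E2). If $M$ accepts, a polynomial-time intruder wins
against $\Pi'_M$ with overwhelming probability. Otherwise $\Pi'_M$ is
secure.
\end{lemma}
\begin{proof}
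Fix a polynomial-time intruder, running at most $J$ sessions. Suppose
that the $j$th voucher session signs $\link(k,\bar\gamma)$ and returns
$(r_j,t_j)$. Put $h_j=h(\link(k,\bar\gamma))$ and
$h'_j=h(\link(A,\bar\gamma))$. The two \emph{candidates} of this session
are
\[
X_j^\eta=\eta A+r_j^{-1}(\eta h_j-h'_j)G\qquad(\eta=\pm1).
\]
They are the solutions of $h'_jG+r_jX=\eta(h_jG+r_jA)$. Call $X_j^\eta$
\emph{proper} if $\eta h_j\ne h'_j$. This is decided before $r_j$ is
drawn, and a proper candidate is an injective function of $r_j$.

By Hasse's bound, $p-n\le2\sqrt p$, so $p<2n$ for large $\lambda$. Each
residue then has at most four preimages under $\xi$. The signer discards
at most eight values of $\kappa$, since $r=0$ and $t=0$ each fix $r$.
Given the past, each value of $r_j$ thus has probability at most
$4/(n-9)$. A residue $r$ with more than two preimages satisfies $r+n<p$,
so there are at most $2\sqrt p$ such residues. By a union bound, the
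following hold except with probability $O(J^2/n+J/\sqrt n)$:
\begin{enumerate}
\item[(a)] the named keys are distinct, and each $r_j$ has exactly two
preimages, which are opposite;
\item[(b)] no proper candidate is equal to $O$, to $A$, to $Z$, or to a
candidate of an earlier session.
\end{enumerate}
By (E1) and (E2), the following also hold except with negligible
probability:
\begin{enumerate}
\item[(c)] if $(r,t)$ is accepted for $m$ under $A$, then $a$ has already
returned $(r,t)$ or $(r,-t)$ for $m$;
\item[(d)] if a candidate $X_j^\eta$ is not proper, then $\eta=1$ and
$k=A$, so that $X_j^\eta=A$.
\end{enumerate}

Assume (a)--(d). Then (C1) follows from (c). Suppose that
$k\xrightarrow{\gamma}k'$, with signature $(r,t)$. By (c), $r=r_j$ for a
voucher session $j$ on $\link(k,\bar\gamma)$. The two tests say that
$t^{-1}(h_jG+rA)$ and $t^{-1}(h'_jG+rk')$ are preimages of $r$. By (a)
they are equal or opposite, so $k'$ is a candidate of session $j$. If it
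is proper, then $k'\notin\{A,Z\}$ by (b). If not, then $k=k'=A$ by (d).
This proves (C2). If two edges end at $k'\neq A$, then $k'$ is a proper
candidate of both their sessions. By (b) these sessions coincide, so they
sign the same statement. This proves (C3). By Lemma~\ref{lem:correct},
the intruder wins only if $M$ accepts.

Now suppose that $M$ accepts. The intruder follows a fixed accepting run,
starting with role (\ref{r:init}). To push $\gamma$ on a stack whose
current key is $k$, he obtains a voucher $(r_j,t_j)$ on
$\link(k,\bar\gamma)$ and takes $k'=X_j^{1}$. Both tests compute the same
point, so they succeed if $k'\neq O$. By (b) and (d) this holds with
overwhelming probability. He stores $k$ and the voucher, and presents
them again at the matching pop. When both stacks are empty their keys are
$Z$ again, so the last session signs $q_f(Z,Z)$.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

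For certification protocols, the decidability theorem of~\cite{CK07}
extends to unboundedly many sessions at width one, at a doubly
exponential cost, and fails at width two. By Corollary~\ref{cor:bounds},
tags and the absence of nonces give no computable bound on the messages
of a DSKS attack. A typing theorem for this intruder must therefore
restrict the use of keys as well. Signing the verification key together
with the message is one restriction that excludes our protocols. It
remains to find weaker ones that restore decidability at every width, and
that apply to protocols whose messages cannot be changed.

\end{document}
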